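\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{eg}{Example}

\newcommand{\dbI}{\mathbb{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\title{Transfers Toward a Common Level: A Short Proof of the Lazrak--Zhang
Characterization of Outcome-Contingent Promises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A committee votes sincerely, under a quota rule, on a reform whose
total utility is positive. Beforehand, its members make non-negative promises
contingent on the outcome, and a promise can be reduced only if its recipient
agrees. Lazrak and Zhang characterized the strong equilibria of this game, as
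well as those with minimal total transfer. We give short, self-contained proofs
of both characterizations. The first rests on adding up the payoffs of everyone
who gains from a deviation. The second rests on the inequality
$(a+b)^+\le a^++b^+$ and its equality case: a minimal equilibrium moves each
member's utility toward a common level without crossing it. When transfers are
needed, their total, the critical voter and the different regimes are all read
off one piecewise linear function of this level.

\medskip
\noindent\textbf{Keywords:} outcome-contingent promises, quota rule, strong
equilibrium, minimal transfers

\noindent\textbf{JEL Codes:} D70
\end{abstract}

\section{Introduction}

A ballot records which side a voter is on, but not how much she cares. A
committee may therefore reject a reform whose benefits exceed its costs.
Compensating the losers is the obvious remedy, but the losers can make offers
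too, and any agreement may invite a new coalition to overturn it. Whether trade
among voters helps is an old and delicate question; see \citet{CM}.

\citet{LZ}, henceforth LZ, answer it for enforceable promises that are
contingent on the outcome of the vote. In their model voting is sincere, the
decision follows a quota rule, the reform has positive total utility, and no
promise can be cut without the consent of its recipient. Their main result is
that strong equilibria exist, enact the reform, and are exactly the profiles
under which no coalition large enough to defeat the reform loses from it in
aggregate. They go on to determine all strong equilibria with minimal total
transfer. In these, transfers flow from high- to low-utility members across a
critical voter. This paper reproves both parts under the same assumptions.

Our first argument concerns strong equilibria. LZ begin with a lemma showing
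that a blocking coalition must change the outcome. They then treat existence,
efficiency, necessity and sufficiency in four steps, the last of which accounts
separately for the deviators and for the other members who vote against the
reform. We sum payoffs over a single set, that of \emph{all members who gain}
from the deviation. One chain of inequalities shows both that the outcome
changes and that this set violates its constraint. Existence and efficiency are
then immediate.

Our second argument concerns minimal transfers, where the saving is larger. LZ
use three lemmas to find a critical voter for each equilibrium. To obtain one
that serves all equilibria, they solve the minimization regime by regime in a
supplement, with three more lemmas and perturbations of order statistics. We
instead replace the coalition constraints by one inequality involving a
\emph{level} $\mu$. Subadditivity of the positive part then bounds the total
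transfer from below, and its equality case describes every minimizer. The
regimes appear only at the end, as the three possible relative positions of two
intervals.

Together these arguments prove Propositions 2--4 and SA.1--SA.4 of LZ. They also
give brief criteria for when supporters receive transfers and for when the
minimal equilibrium is unique. We do not revisit LZ's example with unilateral
retractions or their dynamic implementation.

\medskip
\noindent\textbf{Related literature.} The paper draws on three lines of work.

First, the model and both characterizations are due to LZ, whose proofs are the
only ones we know. We keep their use of the zero-sum property of transfers, the
two equal-sharing deviations in their proof of necessity, and their device of
constructing equilibria by proportional shares. Side contracts made before a
game were studied by \citet{JW}. Recently, \citet{Kavner} considered
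outcome-contingent transfers with many alternatives, strategic voting and a
different notion of blocking, and obtained existence under consensus rules.

Second, leveling has a precedent in vote buying. In \citet{GS}, an outside buyer
protects a coalition against a rival by raising the legislators she bribes to a
common level. Here the payments come from the voters themselves, so the level
also limits what each of them pays.

Finally, Lemma~\ref{lem:level} below is a form of the standard threshold formula
for the sum of the largest, or smallest, entries of a vector \citep{RU,OT}.
Thresholds also govern the Euclidean projection onto a constraint on such a sum
\citep{RC}. Cutting the large entries and raising the small ones is the way to
flatten a distribution within an $\ell^1$ budget \citep{HOS,HD}. Our
contribution is to show that this idea yields LZ's whole classification. No
result from these papers is assumed.

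Sections~\ref{sec:model} and~\ref{sec:def} recall the game and its equilibria.
Section~\ref{sec:strong} treats strong equilibria, Section~\ref{sec:SM} the
minimal ones, and Section~\ref{sec:impl} their explicit form.
Section~\ref{sec:concl} concludes. All proofs are in the appendix.

\section{The model}\label{sec:model}

The committee is $\dbI=\{1,\dots,I\}$. Member $i$ values the reform $R$ at $u_i$
and the status quo $S$ at $0$, where
\[
u_1\le\dots\le u_n<0\le u_{n+1}\le\dots\le u_I,\qquad 1\le n<I,\qquad
W:=\sum_{i\in\dbI}u_i>0 .
\]
Members $1,\dots,n$ are \emph{opponents} and the others are \emph{supporters}.
We write $a^+=\max\{a,0\}$ and $x(\cD)=\sum_{i\in\cD}x_i$, and we let
$\cP=\{z\in\mathbb R^I: z(\dbI)=0\}$.

\emph{Stage 2: Voting.} The reform needs $\kappa\in\dbI$ votes. Equivalently, it
fails when at least
\[
m:=I-\kappa+1
\]
members vote against it. (LZ write $\hat\kappa$ for $m$.)

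\emph{Stage 1: Promises.} A profile $t$ specifies the amount $t_{ij}(O)\ge0$
that $i$ pays to $j$ if the outcome is $O\in\{R,S\}$, with $t_{ii}=0$. The net
transfers $r^t,s^t\in\cP$ are
\[
r^t_i=\sum_j\big[t_{ji}(R)-t_{ij}(R)\big],\qquad
s^t_i=\sum_j\big[t_{ji}(S)-t_{ij}(S)\big].
\]
Member $i$'s payoffs at the two outcomes, and her \emph{stake} in the reform,
are
\[
p_i^t(R)=u_i+r^t_i,\qquad p^t_i(S)=s^t_i,\qquad w^t_i=p_i^t(R)-p_i^t(S).
\]
The total payoff at a given outcome does not depend on $t$, and $w^t(\dbI)=W$.

A nonempty coalition $\cD$ can produce, by promises among its own members, any
net transfer $z\in\cP$ that vanishes outside $\cD$. Indeed, let each $i\in\cD$
promise $(z_j-z_i)^+/|\cD|$ to each $j\in\cD$. Then $i\in\cD$ nets
\begin{equation}\label{eq:realize}
\frac1{|\cD|}\sum_{j\in\cD}\big[(z_i-z_j)^+-(z_j-z_i)^+\big]
=\frac1{|\cD|}\sum_{j\in\cD}(z_i-z_j)=z_i .
\end{equation}

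\section{Definitions of the equilibria}\label{sec:def}

Voting is sincere: $i$ votes for the reform if and only if $w_i^t\ge0$. The
resulting outcome is $O(t)$, and member $i$ obtains $p_i^t(O(t))$.

\emph{Blocking coalitions.} A deviation from $t$ to $\tilde t\ne t$ needs the
agreement of those who change their promises and of those to whom some promise
is reduced:
\begin{equation}\label{eq:coalition}
\cC=\{i:\tilde t_i\ne t_i\}\cup
\{i:\tilde t_{ji}(O)<t_{ji}(O)\text{ for some }j,O\},
\end{equation}
where $t_i$ is the list of $i$'s promises. The coalition $\cC$ \emph{blocks} $t$
if each of its members obtains strictly more under $\tilde t$ than under $t$. A
profile that no coalition blocks is a \emph{strong equilibrium}. This is LZ's
adaptation of the concept of \citet{Aumann}.

\section{Equilibrium characterization}\label{sec:strong}

Call a vector $x\in\mathbb R^I$ \emph{stable} if $x(\cD)\ge0$ for every
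coalition $\cD$ with $|\cD|\ge m$.

\begin{prop}\label{prop:strong}[\textbf{Strong equilibria}]
A profile $t$ is a strong equilibrium if and only if $w^t=u+r^t-s^t$ is stable.
Strong equilibria exist, and the reform passes in each of them.
\end{prop}

This is Proposition 2 of LZ. The reason for it is that the members who gain from
a deviation cannot extract anything from the others at a fixed outcome. Their
gain must come from defeating the reform, so their aggregate stake is negative.
They also include everyone who votes against the reform, so there are at least
$m$ of them.

\section{Strong equilibria with minimal transfer}\label{sec:SM}

Only the difference $r^t-s^t$ matters in Proposition~\ref{prop:strong}.
Following LZ, we now consider promises contingent on the reform alone. By
\eqref{eq:realize} and Proposition~\ref{prop:strong}, the net transfers of such
strong equilibria form the polyhedron
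\[
\cS_R=\{r\in\cP: u+r\text{ is stable}\}.
\]
A \emph{strong minimal} (SM) equilibrium is an $r\in\cS_R$ that minimizes the
total transfer
\[
\cT_r=\frac12\sum_i|r_i|=\sum_i r_i^+ .
\]

Let $G=-(u_1+\dots+u_m)$. The average utility in a coalition of at least $m$
members is at least $-G/m$, so $u$ is stable exactly when $G\le0$. In that case
$r=0$ is the only SM equilibrium. \emph{From now on we assume $G>0$.} Since
$W>0$, this forces $m<I$, that is, $\kappa\ge2$. Define
\[
u_*=\frac{W}{\kappa-1},\qquad g_x(\mu)=\sum_i(\mu-x_i)^+-m\mu .
\]

\begin{lem}\label{lem:level}
A vector $x$ with $x(\dbI)=W$ is stable if and only if $g_x(\mu)\le0$ for some
$\mu\in[0,u_*]$.
\end{lem}

Thus $g_u(\mu)$ measures how far the original utilities are from passing the
test at level $\mu$. Let
\[
\cT_*=\min_{0\le\mu\le u_*}g_u(\mu),\qquad
\Lambda=\{\mu\in[0,u_*]:g_u(\mu)=\cT_*\}.
\]
Because $u$ is not stable, the lemma gives $\cT_*>0$.

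\begin{prop}\label{prop:level}[\textbf{Transfers toward a common level}]
Assume $G>0$. A vector $r\in\cP$ is an SM equilibrium if and only if
$\cT_r=\cT_*$ and, for some $\mu\in\Lambda$,
\begin{equation}\label{eq:between}
u_i+r_i\ \text{ lies weakly between }u_i\text{ and }\mu\quad\text{for every }i.
\end{equation}
The SM equilibria form a nonempty, compact and convex set.
\end{prop}

So members above the level pay, members below it receive, and nobody crosses it.
Together with the case $G\le0$, this contains Proposition 3 of LZ.

\section{Implications for minimal equilibria}\label{sec:impl}

Over the real line, $g_u$ is smallest on $[u_m,u_{m+1}]$. This interval lies to
the left of $[0,u_*]$, meets it, or lies to its right. These are the only three
regimes.

\begin{prop}\label{prop:regimes}[\textbf{The critical voter and the three regimes}]
Assume $G>0$. The set $\Lambda$ and the total $\cT_*$ are given by the following
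table, which also defines a supporter $k_*$.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|c|c|c|c}
 & \text{condition} & \Lambda & k_* & \cT_*\\ \hline
\mathrm{(a)} & u_{m+1}<0 & \{0\} & n+1 & -(u_1+\dots+u_n)\\
\mathrm{(b)} & u_{m+1}\ge0,\ u_m\le u_* & [u_m,u_{m+1}]\cap[0,u_*] & m+1 & G\\
\mathrm{(c)} & u_m>u_* & \{u_*\} & \min\{k:u_k>u_*\} &
\sum_{j\ge k_*}(u_j-u_*)>G
\end{array}
\]
A vector $r\in\cP$ is an SM equilibrium if and only if
\begin{enumerate}
\item[(i)] $-u_j\le r_j\le0\le r_i$ and $u_i+r_i\le u_j+r_j$ for all
$i<k_*\le j$;
\item[(ii)] $\sum_{i<k_*}r_i=\cT_*$;
\item[(iii)] in regime (a), $u_i+r_i=0$ for all $i<k_*$; in regime (c),
$u_j+r_j=u_*$ for all $j\ge k_*$.
\end{enumerate}
\end{prop}

Since $k_*$ does not depend on $r$, conditions (i) and (ii) give Proposition 4
of LZ. Their finer results are recovered as follows.

\emph{The reform fails without transfers} ($n\ge m$). If $n>m$ we are in regime
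(a). If $n=m$ we are in regime (b). In both cases $k_*=n+1$, and the supporters
pay exactly the opponents' total loss. These are the two cases of their
Proposition SA.1.

\emph{The reform passes without transfers} ($n<m$). The case $G\le0$, settled in
Section~\ref{sec:SM}, is their Proposition SA.2. For $G>0$, LZ compare $G$ with
$\Delta U=\sum_{j>m}(u_j-u_m)$. Since
\[
G-\Delta U=(\kappa-1)(u_m-u_*),
\]
their first-order preemption ($G\le\Delta U$, Proposition SA.3) falls under
regime (b), and their higher-order preemption ($G>\Delta U$, Proposition SA.4)
is regime (c).

The level also tells us who can receive and how much freedom is left.

\begin{prop}\label{prop:who}[\textbf{Recipients and indeterminacy}]
Assume $G>0$.
\begin{enumerate}
\item[(i)] All recipients in all SM equilibria are opponents if and only if
$u_{n+1}\ge\min\{u_{m+1},u_*\}$.
\item[(ii)] There is more than one SM equilibrium, and hence a continuum, if and
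only if some $\mu\in\Lambda$ satisfies $\mu>\max\{0,u_2\}$ or
$\mu<\min\{u_*,u_{I-1}\}$.
\end{enumerate}
\end{prop}

Part (i) condenses the list of cases in LZ's Proposition SB.1. Part (ii) makes
their indeterminacy statements precise. Indeterminacy does not hold for every
$u$, as the second committee below shows.

\begin{eg}
We revisit Examples 4 and 5 of LZ, where $I=4$, $\kappa=3$ and $m=2$. For
$u=(-5,1,2,10)$ we have $u_*=4$, $\Lambda=[1,2]$ and $\cT_*=4$. Both
$(4,0,0,-4)$ and $(3,1,0,-4)$ are SM equilibria, and in the latter a supporter
is paid. For $u=(-5,1,2,3)$ we have $u_*=\frac12<u_2$, so
$\Lambda=\{\frac12\}$. Every supporter is brought down to $\frac12$, and
$(\frac92,-\frac12,-\frac32,-\frac52)$ is the only SM equilibrium.
\end{eg}

\section{Conclusion}\label{sec:concl}

Two observations account for LZ's characterizations. The members who gain from
blocking an adopted reform form a coalition of size at least $m$ with a negative
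stake, and the cheapest way to eliminate such coalitions is to move utilities
toward a common level. The second observation uses the fact that all votes count
equally, so weighted voting would call for a further idea.

\section{Appendix: Proofs}

\noindent\textbf{Proof of Proposition~\ref{prop:strong}.} Write $w=w^t$.

\emph{Sufficiency.} Let $w$ be stable. No $m$ members all have negative stakes,
so $O(t)=R$. Suppose that $\cC$ blocks $t$ with $\tilde t$. Put $O=O(\tilde t)$
and let $\cD\supseteq\cC$ be the set of all members who strictly gain. By
\eqref{eq:coalition}, a member $i\notin\cC$ promises the same and is promised no
less, so $p_i^{\tilde t}\ge p_i^t$ at both outcomes. In particular this holds
outside $\cD$. As the total payoff at $O$ is fixed,
\[
\sum_{i\in\cD}p_i^t(R)<\sum_{i\in\cD}p_i^{\tilde t}(O)\le\sum_{i\in\cD}p_i^t(O).
\]
Hence $O=S$ and $w(\cD)<0$. Everyone who votes against the reform under
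$\tilde t$ belongs to $\cD$, since either she is in $\cC$ or
$p_i^{\tilde t}(S)>p_i^{\tilde t}(R)\ge p_i^t(R)$. Thus $|\cD|\ge m$, which
contradicts stability.

\emph{Necessity.} Suppose $w$ is not stable, and let $O$ be the outcome other
than $O(t)$. If $O=S$, choose $\cD$ with $|\cD|\ge m$ and $w(\cD)<0$. If $O=R$,
choose $\cD=\dbI$, so that $w(\cD)>0$. By \eqref{eq:realize}, the members of
$\cD$ can add promises to one another, contingent on $O$, that make each of
their stakes equal to $w(\cD)/|\cD|$. They then all strictly prefer $O$, so $O$
wins. Payoffs at $O(t)$ have not changed, so they all strictly gain. The
coalition \eqref{eq:coalition} is contained in $\cD$, and it is nonempty because
the outcome changed. It therefore blocks $t$.

We have seen that a stable $w^t$ enacts the reform. For existence, use
\eqref{eq:realize} to give every member the stake $W/I>0$. \qed

\bigskip
\noindent\textbf{Proof of Lemma~\ref{lem:level}.} If $\mu\ge0$, $g_x(\mu)\le0$
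and $|\cD|\ge m$, then
\[
x(\cD)=|\cD|\,\mu-\sum_{i\in\cD}(\mu-x_i)\ge-g_x(\mu)\ge0 .
\]
Conversely, let $x$ be stable, let $\cD$ index its $m$ smallest entries, and let
$\mu$ be the largest of these. Then $g_x(\mu)=-x(\cD)\le0$. Moreover
$m\mu\ge x(\cD)\ge0$ and $(\kappa-1)\mu\le x(\dbI\setminus\cD)\le W$, so
$\mu\in[0,u_*]$. \qed

\bigskip
\noindent\textbf{Proof of Proposition~\ref{prop:level}.} Let $r\in\cP$ and
$x=u+r$. We have $(a+b)^+\le a^++b^+$, with equality exactly when $ab\ge0$.
Taking $a=\mu-x_i$ and $b=r_i$ and summing over $i$ gives
\begin{equation}\label{eq:key}
g_u(\mu)\le g_x(\mu)+\cT_r,\qquad
\text{with equality if and only if \eqref{eq:between} holds.}
\end{equation}
If $r\in\cS_R$, the level $\mu$ supplied by Lemma~\ref{lem:level} satisfies
\[
\cT_*\le g_u(\mu)\le g_x(\mu)+\cT_r\le\cT_r .
\]
So $\cT_r\ge\cT_*$, and equality forces $\mu\in\Lambda$ and \eqref{eq:between}.
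Conversely, if $\cT_r=\cT_*$ and \eqref{eq:between} holds for some
$\mu\in\Lambda$, then \eqref{eq:key} gives $g_x(\mu)=0$, so $r\in\cS_R$ by
Lemma~\ref{lem:level}.

It remains to exhibit such an $r$. Fix any $\mu\in\Lambda$. The total distances
to $\mu$ from below and from above are
\begin{equation}\label{eq:room}
A:=\sum_i(\mu-u_i)^+=\cT_*+m\mu,\qquad
B:=\sum_i(u_i-\mu)^+=\cT_*+(\kappa-1)(u_*-\mu),
\end{equation}
where the second formula follows from $B-A=W-I\mu$. Both are at least $\cT_*>0$.
Hence
\begin{equation}\label{eq:explicit}
r_i=\frac{\cT_*}{A}\,(\mu-u_i)^+-\frac{\cT_*}{B}\,(u_i-\mu)^+
\end{equation}
defines a vector in $\cP$ that satisfies \eqref{eq:between} and $\cT_r=\cT_*$.
Finally, the set of SM equilibria is the intersection of the polyhedron $\cS_R$
with the ball $\{\cT_r\le\cT_*\}$, so it is compact and convex. \qed

\bigskip
\noindent\textbf{Proof of Proposition~\ref{prop:regimes}.} The continuous,
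piecewise linear function $g_u$ has slope $|\{i:u_i<\mu\}|-m$. It therefore
decreases strictly up to $u_m$, equals $G$ on $[u_m,u_{m+1}]$, and increases
strictly afterwards. This gives $\Lambda$ in each row, and $\cT_*>G$ in (c). The
values of $\cT_*$ are $g_u(0)$, $G$ and $g_u(u_*)$, the last of which is given
by the formula for $B$ in \eqref{eq:room}.

In each row, $u_{k_*-1}\le\mu\le u_{k_*}$ for all $\mu\in\Lambda$. In particular
$k_*$ is a supporter. With $x=u+r$, condition \eqref{eq:between} now reads
\begin{equation}\label{eq:chain}
u_i\le x_i\le\mu\le x_j\le u_j\qquad\text{for all }i<k_*\le j .
\end{equation}
If $r$ is an SM equilibrium, then \eqref{eq:chain}, $\mu\ge0$ and $\cT_r=\cT_*$
give (i) and (ii). In regime (a), \eqref{eq:room} gives $A=\cT_*$, so every
member below the level is raised all the way to it. In regime (c) it gives
$B=\cT_*$, so every member above the level is lowered all the way to it. This is
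(iii).

Conversely, (i) and (ii) give $\cT_r=\cT_*$. In regimes (a) and (c), conditions
(i) and (iii) give \eqref{eq:chain} with $\mu=0$ and $\mu=u_*$, respectively. In
regime (b), take $\mu=\max_{i\le m}x_i$. Then (i) gives \eqref{eq:chain}, so
$\mu\in[u_m,u_{m+1}]$. By (ii), the first $m$ entries of $x$ sum to $0$ and the
other $\kappa-1$ sum to $W$, so $\mu\in[0,u_*]$. Hence $\mu\in\Lambda$. In every
regime, Proposition~\ref{prop:level} shows that $r$ is an SM equilibrium. \qed

\bigskip
\noindent\textbf{Proof of Proposition~\ref{prop:who}.} (i) By
\eqref{eq:between}, a recipient has $u_i<\mu$ for some $\mu\in\Lambda$. By
\eqref{eq:explicit}, every such member is a recipient in some SM equilibrium. So
no supporter ever receives exactly when
$u_{n+1}\ge\max\Lambda=(\min\{u_{m+1},u_*\})^+$. As $u_{n+1}\ge0$, the positive
part can be dropped.

(ii) At a fixed level $\mu\in\Lambda$, an SM equilibrium consists of two
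independent divisions of $\cT_*$: one among the members strictly below $\mu$ and
one among those strictly above it. Member $i$'s share is capped at $|u_i-\mu|$.
A side has more than one division exactly when it has at least two members and
its caps sum to more than $\cT_*$. By \eqref{eq:room}, this is the stated
condition on $\mu$. This proves the ``if'' part, and the ``only if'' part when
$\Lambda$ is a point. Otherwise, an interior point of $\Lambda$ lies in
$(0,u_*)$ and differs from every $u_i$, so it satisfies the condition whenever
$I\ge3$. For $I=2$, the only SM equilibrium is $(\cT_*,-\cT_*)$. \qed

\end{document}
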